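# How much random exploration does expected classification improvement need under input uncertainty?

Claude

*Autonomous unpublished manuscript*

## Abstract

Level set estimation asks at which candidate inputs a black-box function exceeds a threshold. For inputs that cannot be set precisely, Inatsu, Karasuyama, Inoue and Takeuchi maximize the expected increase in the number of classified points per unit cost, and make a random trial with probability $p_t$. They prove completion when $\sum_t p_t=\infty$. We show that the random trials can be indispensable even when the prior and the input distributions are correct. Our lower bounds assume that trials land on the finite candidate set, that the threshold equals the prior mean, and that the accuracy parameter is small.

For every positive definite kernel, a combinatorial condition on the supports of the input distributions makes $\sum_t p_t=\infty$ necessary. For independent priors this criterion is exact. For an independent prior on a periodic grid of $n$ points, with a fixed credible level and a fixed bounded input error, we find a sharp threshold. If $p_t$ is bounded away from one, completion occurs when $\sum_t p_t$ reaches $(1+o(1))\,n\ln n/(1+b)$, where $b$ is a blocking number of the error distribution. For errors supported on an interval, $b=2$, so every constant $p_t<1/3$ completes later than pure random sampling. In the same model, a small change to the acquisition function completes in $O(n)$ expected trials without exploration.

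## 1 Introduction

Level set estimation (LSE) is the task of deciding, with few evaluations, where an expensive function $f$ lies above a threshold (Bryan et al., 2006; Gotovos et al., 2013). In inspection and protein design, the evaluated input often differs from the requested one. Inatsu et al. (2020) proposed an algorithm for this situation. It usually chooses the input and apparatus with the largest expected classification improvement per unit cost. With probability $p_t$, it chooses at random instead.

Their completion guarantees use only the random trials, so one would expect these guarantees to be far from optimal. Their experiments point the same way: random trials help when the input distributions are misspecified, while $p_t=0$ does best when they are correct. This raises two questions. Can the condition $\sum_t p_t=\infty$ be removed for a correct model? How much does the acquisition function shorten the time to completion?

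We show that the condition cannot be removed in general. In a homogeneous grid model, the acquisition function reduces the number of random trials needed only by a constant factor, which we compute.

**Related works.** The acquisition function extends MILE of Zanette et al. (2018). They proved convergence, with exact inputs, for a robust variant that includes an exploration bonus. Our lower bounds do not apply to that variant. Iwazaki et al. (2019) also combine a MILE-type rule with random trials to prove convergence. Mason et al. (2022) and Inatsu et al. (2024) give guarantees for other LSE algorithms with exact inputs.

Bect et al. (2019) prove consistency of one-step rules whose measure of uncertainty is a supermartingale. The number of unclassified points lacks this property. Yarotsky (2013) showed that expected improvement can fail in optimization on specially constructed functions, whereas our failures occur for functions drawn from the prior. Frazier and Powell (2010) observed that a single noisy measurement can have almost no value, which is one ingredient of our construction. To our knowledge, no lower bound for the present algorithm under a correct model was known.

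Our proofs use the familiar device of drawing all randomness in advance as lists (Diaconis and Fulton, 1991), and classical coupon collector estimates (Erdős and Rényi, 1961).

**A conceptual example.** Suppose that three adjacent points have each been observed once, with small noise. Use credible intervals of three standard deviations and a negligible accuracy parameter. Let the middle point have its mean at the threshold, and let its neighbors be barely classified.

A second observation classifies the middle point with probability about $0.003$. A second observation at a neighbor undoes that neighbor's classification with probability about $0.11$. If every trial that can reach the middle point is equally likely to reach a neighbor, all such trials have negative expected improvement. The algorithm then prefers to measure a settled region forever. The main work is to show that the algorithm enters such states by itself.

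**Contributions.** Under the assumptions stated in the abstract, we prove the following.

- For every positive definite kernel, the existence of a *blocking pair* makes $\sum_t p_t=\infty$ necessary for almost sure completion. For independent priors, no exploration is needed without such a pair (Theorem 1).
- In the grid model with an independent prior, we determine the required amount of exploration, including its leading constant (Theorem 2).
- In that model, ignoring losses of classification gives completion in $O(n)$ expected trials. Adding an expensive exact apparatus also restores completion, but the cost ratio to the best policy can be arbitrarily large (Theorem 3).
- For fixed accuracy parameters, the earlier bound on the number of trials can be improved by a factor of order $|\Omega|$, and in general by no more (Theorems 2 and 4).

## 2 Preliminaries

Let $\Omega$ be a set of $n$ candidate points, and let the threshold be $h=0$. An *action* $a$ consists of a requested input and an apparatus, and there are finitely many actions. Action $a$ costs $c_a>0$ and lands at a point $s\in\Omega$ drawn from a known distribution $P_a$ with support $A_a$. We observe $s$ and $f(s)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Every point belongs to some $A_a$.

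### 2.1 Gaussian process

The function is drawn from the prior $\mathcal N(0,K)$ used by the algorithm, where $K$ is positive definite. There are no initial data.

Dividing $f$, the observations and the accuracy parameter by $\sigma$ changes no decision. We therefore take $\sigma=1$ in the formulas below, in the lemmas and in the proofs. Theorems are stated in the original units.

Let $Q=K^{-1}$ and $q=\max_x\sum_y|Q_{xy}|$. Suppose that $x$ has been observed $N_x$ times with average value $\bar Y_x$. The posterior covariance and mean are

$$\Sigma=(Q+\operatorname{diag}N)^{-1},\qquad \mu=\Sigma\,(N_x\bar Y_x)_{x\in\Omega}.$$

In particular,

$$\frac1{N_x+q}\le\Sigma_{xx}\le\frac1{N_x}.\tag{1}$$

The lower bound uses $(M^{-1})_{xx}\ge1/M_{xx}$ for positive definite $M$. The upper bound follows by discarding the observations at other points.

## 3 The method under study

### 3.1 Credible interval and LSE

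Fix $\beta>0$ and an accuracy parameter $\epsilon>0$. A point is classified if its lower credible bound exceeds $-\epsilon$ or its upper credible bound is below $\epsilon$. Equivalently, $y$ is classified when its *margin* is positive:

$$\Delta_y=|\mu_y|-\theta_y>0,\qquad \theta_y=\sqrt{\beta\Sigma_{yy}}-\epsilon .$$

The classification is recomputed after each trial. Let $\tau$ be the first number of trials after which all points are classified.

Put $T=\lfloor\beta\sigma^2/\epsilon^2\rfloor+1$. By (1), a point observed $T$ times has $\theta_y<0$ and remains classified forever.

### 3.2 Acquisition function

Define the gain at $y$ from an observation at $s$ by

$$g(y\mid s)=\mathrm P(y\text{ is classified after the observation}\mid\text{data})-\mathbf 1\{y\text{ is classified now}\}.$$

The acquisition function in equation (2) of Inatsu et al. (2020) is

$$\alpha(a)=\frac1{c_a}\sum_sP_a(s)\sum_y g(y\mid s).$$

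As in that definition, a point satisfying both classification conditions is counted once.

An observation at $s$ changes $\mu_y$ by a centered normal variable with standard deviation $\rho(y,s)=|\Sigma_{ys}|/\sqrt{1+\Sigma_{ss}}$. Call $y$ *centered* if $|\mu_y|+\epsilon\le\frac14\sqrt{\beta\Sigma_{yy}}$. A centered point is unclassified. Let $\Phi$ be the standard normal distribution function.

**Lemma 1.**

1. If $y$ is unclassified, then $g(y\mid s)\ge0$ and $g(y\mid y)\ge2\Phi(-\sqrt{\beta/\Sigma_{yy}})$.
2. If $y$ is centered and $N_s\ge3$, then $g(y\mid s)\le e^{-\beta N_s/8}$.
3. If $y$ is classified, then $-\Phi(-\Delta_y/\rho(y,s))\le g(y\mid s)\le0$.
4. If $0<\Delta_y\le\rho(y,y)$, $N_y\ge\max\{3,\beta/4,5/\beta\}$ and $\epsilon\le\frac14\sqrt{\beta\Sigma_{yy}}$, then $g(y\mid y)\le-1/50$.

The proof is in Appendix A.

### 3.3 Algorithm

**Algorithm 1** (Inatsu et al., 2020). Until all points are classified, make trial $t$ as follows.

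- With probability $p_t$, make a *random trial*. Draw an action from a fixed distribution of full support, with the requested input uniform on $\Omega$.
- Otherwise, make a *greedy trial*. Choose an action maximizing $\alpha$, breaking ties by any fixed rule based on the past.

The schedule $(p_t)$ is deterministic.

## 4 Theoretical results

We first identify input distributions for which exploration is necessary.

**Definition 1.** A point $u$ and an action $a_0$ with $u\notin A_{a_0}$ form a *blocking pair* if no action $a$ satisfies $u\in A_a\subset A_{a_0}\cup\{u\}$.

**Theorem 1.** Fix $K,\sigma,\beta$ and the actions.

(a) Suppose that a blocking pair exists. There is $\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0]$, some $c>0$ satisfies

$$\mathrm P(\tau>t)\ge c\prod_{j\le t}(1-p_j)$$

for all schedules and all $t$. Hence, if every $p_t<1$, Algorithm 1 completes almost surely if and only if $\sum_tp_t=\infty$.

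(b) If $K$ is diagonal and no blocking pair exists, Algorithm 1 completes almost surely for every $\epsilon>0$ and every schedule.

The proof is in Appendix B. Part (a) covers the Gaussian kernel with any length scale, and every $\beta$.

The unbiased input distribution in the first experiment of Inatsu et al. has a blocking pair: take $u=x_{50}$ and the action requesting $x_1$. Their appendix also considers $p_t=1/(10+t)$. For this schedule the product equals $10/(10+t)$, so under (a) the expected completion time is infinite.

Next, we determine how much exploration is needed in a homogeneous model.

**Definition 2.** In the *grid model*, $\Omega=(\mathbb Z/L\mathbb Z)^d$, $n=L^d$ and $K=\sigma_f^2I$. There is one apparatus. A request for $x$ lands at $x+\xi$, where $\xi$ has a distribution $\pi$ with finite support $A\subset\mathbb Z^d$ and $|A|\ge2$. The *blocking number* $b$ is the least size of a set $M\subset\mathbb Z^d\setminus\{0\}$ meeting every translate of $A$ that contains $0$.

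We have $2\le b\le|A|$. Indeed, $|A|$ translates contain $0$, and the two in which $0$ is lexicographically first and last intersect only at $0$. For an interval or a box, $b=2$: take $M=\{\pm e\}$, where $e$ is a coordinate direction in which $A$ has more than one point.

Write $\pi_*=\min_{s\in A}\pi(s)$, and assume

$$\epsilon\le\frac\sigma8\sqrt{\frac{\beta}{R|A|+\sigma^2/\sigma_f^2}},\qquad R=\Big\lceil\max\Big\{3,\ \frac\beta4,\ \frac8\beta\ln\frac{200}{\pi_*}\Big\}\Big\rceil.\tag{2}$$

For example, with $\beta=9$, a uniform error on eleven points and $\sigma\le\sigma_f$, it suffices that $\epsilon\le0.04\sigma$. Below, $L\to\infty$ while $d,\pi,\sigma,\sigma_f,\beta$ and $\epsilon$ stay fixed. The schedule may depend on $L$.

**Theorem 2.** Consider the grid model under (2). Let $m_n=n\ln n/(1+b)$ and $\eta\in(0,1)$, and let $t_n$ be any times, possibly infinite.

(a) If $\sum_{j\le t_n}p_j\le(1-\eta)m_n$, the probability of completion by time $t_n$ tends to zero.

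(b) If $\sum_{j\le t_n}p_j\ge(1+\eta)m_n$ and all $p_j\le\bar p$ for a fixed $\bar p<1$, that probability tends to one.

(c) There is $c>0$ such that, for $p_t\equiv0$ and large $L$, at least $cn$ points are never classified, with probability at least $1-e^{-cn}$.

The proof is in Appendix C.

We now examine two possible remedies. The *clipped rule* maximizes $\alpha$ with the inner sum restricted to currently unclassified points, and makes no random trials. The other remedy is to add an exact apparatus.

**Theorem 3.** Consider the grid model under (2), with cost $c_1$ per trial.

(a) The clipped rule satisfies $n\le\mathrm E\tau\le nT/\pi_*$.

(b) Add an apparatus of cost $c_2>c_1$ that always lands at the requested point. Algorithm 1 then completes almost surely. However, if all $p_t\le p$ and $L$ is large, its total cost is at least

$$c\,n\min\{c_2,\ c_1/p\}$$

with probability at least $1-e^{-cn}$. Here $c>0$ does not depend on $c_1,c_2$ or $p$, and $c_1/0=\infty$.

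By (a), the cheap apparatus alone suffices at expected cost $O(nc_1)$. Thus, with $p_t\equiv0$, Algorithm 1 is suboptimal by a factor $\Omega(c_2/c_1)$.

The table collects the consequences for the grid model with one apparatus. Asymptotic equivalences hold in probability.

| Rule | Completion time |
|---|---|
| $p_t=0$ | infinite with probability at least $1-e^{-cn}$ |
| $p_t=1/(10+t)$ | $\ln\tau\sim n\ln n/(1+b)$ |
| $p_t=p\in(0,1)$ | $\tau\sim n\ln n/\{(1+b)p\}$ |
| Pure random sampling | $\tau\sim n\ln n$ |
| Clipped rule | $\mathrm E\tau=\Theta(n)$ |

For pure random sampling, $\tau$ lies between the times needed to observe every point once and $T$ times. Both are asymptotic to $n\ln n$ (Erdős and Rényi, 1961). Algorithm 1 therefore completes later than random sampling whenever $p<1/(1+b)$. For interval errors, this includes the values $0$, $0.1$ and $0.3$ used in the main experiments of Inatsu et al.

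Finally, we return to their general setting, which allows continuous input distributions. The proof of their Theorem 3 gives neighborhoods of the candidate points, an integer $T^*$ and a number $\tilde p^*>0$ with two properties:

- Classification is complete once every neighborhood contains $T^*$ observed inputs.
- A random trial lands in any given neighborhood with probability at least $\tilde p^*$.

**Theorem 4.** In that setting, $\mathrm P(\tau\le t)\ge1-\delta$ whenever

$$\tilde p^*\sum_{j\le t}p_j\ge2T^*+8\ln(n/\delta).$$

The proofs of Theorems 3 and 4 are in Appendix D. In the grid model, $\tilde p^*=1/n$. For constant $p$, Theorem 4 of Inatsu et al. then gives $O(n^2\ln n/p)$ trials, and the bound above gives $O(n\ln n/p)$. Theorem 2 shows that the latter order cannot be improved, even for a correct model.

## 5 Conclusion

Expected classification improvement penalizes an observation that might overturn an existing classification. Under input uncertainty, this penalty can keep the algorithm away from an unclassified point forever. We gave a sufficient condition for this to happen for every positive definite kernel, and found the exact amount of exploration needed in the grid model.

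The sharp threshold assumes an independent prior and fixed $\beta$. We do not know the threshold for correlated grids, or when $\beta$ grows with $n$. Our constants $c$ can be very small, and the results concern completion rather than accuracy after a limited budget.

## Appendix

### A Proof of Lemma 1

Let $Z$ be standard normal and $\rho=\rho(y,s)$. The new mean is $\mu_y+\rho Z$. The new variance is $\Sigma'=\Sigma_{yy}-\rho^2$, and the new value of $\theta_y$ is $\theta'\le\theta_y$.

By Cauchy–Schwarz and (1), $\rho^2\le\Sigma_{yy}/(N_s+1)$. When $s=y$, we have $\Sigma'=\Sigma_{yy}/(1+\Sigma_{yy})$ and $\rho^2=\Sigma_{yy}\Sigma'$.

1. Nonnegativity is immediate. For $s=y$, the probability that $|\mu_y+\rho Z|>\theta'$ is smallest at $\mu_y=0$. Moreover, $\theta'/\rho\le\sqrt{\beta/\Sigma_{yy}}$.

2. Here $\sqrt{\Sigma'}\ge\frac34\sqrt{\Sigma_{yy}}$. Classification therefore requires $|\rho Z|>\frac12\sqrt{\beta\Sigma_{yy}}$, and hence $|Z|>\frac12\sqrt{\beta N_s}$. Apply $2\Phi(-z)\le e^{-z^2/2}$.

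3. Losing the classification requires the mean to move toward zero by at least $\Delta_y$.

4. By symmetry, take $\mu_y>0$. We have
$$\theta_y-\theta'=\frac{\sqrt\beta\,\rho^2}{\sqrt{\Sigma_{yy}}+\sqrt{\Sigma'}}\le\frac\rho2\sqrt{\beta\Sigma_{yy}}\le\rho .$$
Since $\Sigma'\ge\frac34\Sigma_{yy}$, we also have
$$\theta'\ge0.7\sqrt{\beta\Sigma'}\ge0.7\rho\sqrt{\beta N_y}\ge1.5\rho .$$
Thus $\mu_y\in[\theta',\theta'+2\rho]$, and $Z\in[-3,-2]$ implies $|\mu_y+\rho Z|\le\theta'$. This event has probability greater than $1/50$. ∎

### B Proof of Theorem 1

**Part (a).** It suffices to prove that $c=\mathrm P(\tau=\infty)$ is positive when $p_t\equiv0$. Indeed, the first $t$ trials are all greedy with probability $\prod_{j\le t}(1-p_j)$, independently of the other randomness. Completion when $\sum_tp_t=\infty$ is Theorem 2 of Inatsu et al. (2020), and also follows from our Theorem 4.

We choose a large integer $R$, then a larger integer $R_1$, and then a small $\epsilon_0\le1/((R_1+1)\sqrt R)$. This $R$ is unrelated to (2). Constants $C$ depend only on $K,\beta$ and the actions.

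*Step 1: reaching large counts.* Consider the following event. Until all counts are at least $R$, every trial lands at a least observed point in the support of the chosen action, and returns a value in $[-\epsilon_0,\epsilon_0]$.

While all counts are at most $R_1$, we have $\|\mu\|_\infty\le\|K\|\,nR_1\epsilon_0$ and $\Sigma_{yy}\ge1/(R_1+q)$. For small $\epsilon_0$, every point is therefore centered, and all gains are nonnegative.

If some count is below $R$, Lemma 1(1) and (1) give an action with $\alpha\ge c(R)>0$, where $c(R)$ does not depend on $R_1$. An action whose support has all counts at least $R_1$ has $\alpha\le Ce^{-\beta R_1/8}$, by Lemma 1(2). Choose $R_1$ so that this is less than $c(R)$.

The chosen support then contains a point with count below $R_1$, so no count ever exceeds $R_1$. This stage ends within $nR_1$ trials. Each prescribed outcome has positive conditional probability, so the event has positive probability. At its end, all counts lie in $[R,R_1]$ and all $|\bar Y_y|\le\epsilon_0$.

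*Step 2: three types of points.* Suppose that all counts are at least $R$ and that each point has one of the following types:

- *quiet:* $N_y\le R_1$ and $|\bar Y_y|\le\epsilon_0$;
- *fragile:* $N_y\le R_1+1$ and $N_y\big(\bar Y_y-\sqrt{\beta/N_y}\big)\in[1/3,1/2]$;
- *firm:* $\sqrt R\,\bar Y_y\in[\sqrt\beta+1,\sqrt\beta+3]$.

The type of a point depends only on its own observations, and $\max_y|\bar Y_y|\le C/\sqrt R$.

The posterior mean satisfies $N_y(\mu_y-\bar Y_y)=-(Q\mu)_y$. For $R\ge2q$, this gives $\|\mu\|_\infty\le2\max_y|\bar Y_y|$. The same argument bounds every entry of column $s$ of $\Sigma$ by $2/N_s$. Substituting these bounds back into the identity, and using (1), we obtain

$$|\mu_y-\bar Y_y|+\big|\sqrt{\beta\Sigma_{yy}}-\sqrt{\beta/N_y}\big|\le\frac{C}{N_y\sqrt R},\qquad|\Sigma_{ys}|\le\frac{2q}{N_yN_s}\quad(s\ne y).$$

Quiet and fragile points also satisfy $\epsilon\le\epsilon_0\le1/(N_y\sqrt R)$. For large $R$, Lemma 1 gives the following bounds.

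- A quiet point is centered, so $0\le g(y\mid s)\le e^{-\beta R/8}$.
- A firm point has $\Delta_y\ge1/(2\sqrt R)$ and $\rho(y,s)\le1/R$. Hence $-\Phi(-\sqrt R/2)\le g(y\mid s)\le0$.
- A fragile point has $N_y\Delta_y\in[1/4,2/3]$ and $\rho(y,y)\ge2/(3N_y)$. Hence $g(y\mid y)\le-1/50$. For $s\ne y$, we have $\rho(y,s)\le2q/(N_yR)$, so $-\Phi(-R/(8q))\le g(y\mid s)\le0$.

As $R\to\infty$, an action with a fragile point in its support has $\alpha\le-c'+o(1)$ for a constant $c'>0$. Every other action has $\alpha\ge-o(1)$. These estimates are uniform in $R_1$. Fix $R$ so large that every action of the first kind has a smaller value than every action of the second kind.

*Step 3: the trap.* Let $(u,a_0)$ be a blocking pair. Put $F=A_{a_0}$ and $M=\Omega\setminus(F\cup\{u\})$. Every support is contained in $F$ or meets $M$. For each action $a$ whose support meets $M$, fix $m(a)\in A_a\cap M$.

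Condition on the history of Step 1. Draw in advance independent lists of future landing points for each action, and of future noises for each point. Require that:

1. the first listed landing point of each action $a$ meeting $M$ is $m(a)$;
2. the first listed observation at each point of $M$ makes it fragile;
3. each point of $F$ is firm after every positive number of its listed observations.

This event has positive probability. The posterior of $f$ has a positive density, so we may restrict to $\sqrt R f(x)\in[\sqrt\beta+\frac32,\sqrt\beta+\frac52]$ for $x\in F$. Given $f$, the requirements involve independent lists, and the first two have positive probability.

For the third, put $\zeta=1/(2\sqrt R)$ and $W=N_x(\bar Y_x-f(x))$. Let $S_j$ be the sum of the first $j$ listed noises at $x$. It suffices that $|W+S_j|\le\zeta(N_x+j)$ for all $j\ge1$. By the strong law, for some $J$ there is positive probability that $|S_j-S_J|\le\zeta j/2$ for all $j>J$. Independently, there is positive probability that $|W+S_j|\le\zeta/2$ for $1\le j\le J$.

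On this event, we show by induction that every point is in one of three states: quiet and not observed since Step 1, fragile and in $M$, or firm and in $F$. Since $a_0$ reaches no fragile point, neither does the chosen action $a$.

If $A_a\subset F$, the observed point becomes or stays firm. Otherwise, $a$ has not been used since Step 1, because its first use would have made $m(a)$ fragile. It therefore lands at $m(a)$, which is quiet and becomes fragile.

Thus $u$ is never observed again. It remains centered, and $\tau=\infty$.

**Part (b).** Almost surely, an action used infinitely often observes every point of its support infinitely often. Suppose that $\tau=\infty$. There are only finitely many random trials, since otherwise every point would reach count $T$.

Eventually, all trials are greedy and use actions whose supports have all counts at least $T$. Since $K$ is diagonal, these actions have $\alpha=0$. Take such a trial, with action $a_0$, and a point $u$ that is unclassified at that time. Then $u\notin A_{a_0}$.

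As $(u,a_0)$ is not a blocking pair, some action satisfies $u\in A_a\subset A_{a_0}\cup\{u\}$. Lemma 1(1) gives $\alpha(a)>0$, a contradiction. ∎

### C Proof of Theorem 2

Take the cost to be one, and call the translates of $A$ *windows*. Since $K$ is diagonal, the acquisition value of a window is the $\pi$-average of $g(y\mid y)$ over its points.

After $k$ observations, a point has variance $v_k=1/(k+q)$, where $q=\sigma^2/\sigma_f^2$. Write $\mu_k(y)$ for its mean, $\theta_k=\sqrt{\beta v_k}-\epsilon$ and $\rho_k=\sqrt{v_kv_{k+1}}$. In our units, condition (2) says that $\epsilon\le\frac18\sqrt{\beta v_{R|A|}}$.

Draw the following independently in advance:

- for each point, its function value and its list of noises;
- for each window, the list of landing points of its greedy uses;
- the times of the random trials and their landing points, which are uniform on $\Omega$.

Choose $G>0$ with $\Phi(-G)\le\pi_*/100$. Call $y$ *stable* if $\mu_k(y)\ge\sqrt\beta+G$ for all $k\ge1$. This has positive probability, because $f(y)$ is unbounded and the running averages of the noise are almost surely bounded.

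A stable point is classified at every positive count. Its gain is at least $-\pi_*/100$ at every count, by Lemma 1(1) and (3). Call a window *safe* if all its points are stable.

Fix a set $M$ attaining the blocking number. For $z\in\Omega$, call $z+(\{0\}\cup M)$ the *core* of $z$. Every window meeting the core meets $z+M$. Call $z$ *armed* if all of the following hold:

1. For each window meeting the core, its first $R|A|$ listed landings contain each of its points exactly $R$ times.
2. $|\mu_k(z)|\le\frac18\sqrt{\beta v_k}$ for $0\le k\le R|A|$.
3. $\theta_k<\mu_k(y)\le\theta_k+\rho_k$ for $y\in z+M$ and $R\le k\le R|A|$.
4. All other points of the windows meeting the core are stable.

The first $R|A|$ posterior means at a point are an invertible linear function of its first $R|A|$ observations. They therefore have a positive joint density. Hence $z$ is armed with a positive probability that does not depend on $L$.

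Arming depends only on lists within a bounded distance of $z$. Choose a positive fraction of the points, spaced so that these lists are disjoint. Chernoff's inequality then gives $c_0>0$ such that, with probability at least $1-e^{-c_0n}$,

$$\text{there are a safe window and at least }c_0n\text{ armed points with disjoint cores.}\tag{3}$$

**Lemma 2.** If a safe window exists, an armed point remains unclassified as long as no random trial has landed in its core.

*Proof.* We claim that, during this period, no window meeting the core is chosen greedily more than $R|A|$ times. Consider the first violation.

Each point belongs to exactly $|A|$ windows. By condition 1, every core point has count at most $R|A|$ just before the violation. Every point of the offending window has count at least $R$.

That window contains a point of $z+M$. Its points in $z+M$ have gain at most $-1/50$, by Lemma 1(4). The point $z$, if present, has gain at most $e^{-\beta R/8}\le\pi_*/200$, by Lemma 1(2). Its remaining points are classified and have nonpositive gain. Its acquisition value is therefore at most

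$$-\frac{\pi_*}{50}+\frac{\pi_*}{200}<-\frac{\pi_*}{100}.$$

The safe window has a larger value, a contradiction.

Thus $z$ is observed at most $R|A|$ times during this period. It remains centered by condition 2. ∎

**Part (c)** follows at once from (3) and Lemma 2.

**Part (a).** By Chebyshev's inequality, with probability tending to one there are at most $J=\lfloor(1-\eta/2)m_n\rfloor$ random trials by time $t_n$.

Condition on the function values and lists, and assume (3). Let $X$ count the disjoint cores in (3) that are missed by the first $J$ random trials. Then

$$\mathrm EX\ge c_0n\Big(1-\frac{1+b}n\Big)^J\ge(c_0-o(1))\,n^{\eta/2}.$$

Two disjoint cores are both missed with probability

$$\Big(1-\frac{2(1+b)}n\Big)^J\le\Big(1-\frac{1+b}n\Big)^{2J}.$$

Hence $\operatorname{Var}X\le\mathrm EX$, and $\mathrm P(X=0)\to0$. By Lemma 2, a missed core prevents completion by time $t_n$.

**Part (b).** Let $t'$ be the first time at which $\sum_{j\le t'}p_j\ge(1+\eta/2)m_n$. With probability tending to one, at least $J'=\lceil(1+\eta/4)m_n\rceil$ random trials are scheduled by then. Call a point *sparse* if fewer than $T$ of the first $J'$ random trials land on it.

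A given set of $1+b$ points is entirely sparse with probability at most

$$\mathrm P\Big(\operatorname{Bin}\big(J',\tfrac{1+b}n\big)<(1+b)T\Big)=O\big((\ln n)^{(1+b)T}n^{-1-\eta/4}\big).$$

There are $O(n)$ sets consisting of a point $u$ and $b$ other points of $u+(A-A)$. So, with probability tending to one, none of these sets is entirely sparse. By the definition of $b$, every sparse point then lies in a window containing no other sparse point.

After time $t'$, points that are not sparse are classified and have zero gain. If $u$ is unclassified, it is sparse, and the window just described has positive acquisition value by Lemma 1(1). Every greedy trial before completion therefore chooses a window with positive value. Such a window contains an unclassified point, so the trial lands on an unclassified point with conditional probability at least $\pi_*$.

There can be at most $nT$ such landings, because a point observed $T$ times stays classified. Thus $2nT/\pi_*$ further greedy trials suffice with probability tending to one.

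Between $t'$ and $t_n$ there are at least $\eta m_n/2-1$ trials, each greedy with probability at least $1-\bar p$. Since $m_n/n\to\infty$, enough of them are greedy with probability tending to one. ∎

### D Proofs of Theorems 3 and 4

**Theorem 3(a).** An unobserved point is unclassified, so $\tau\ge n$. By Lemma 1(1), the clipped value of a window is positive exactly when it contains an unclassified point. Each trial before completion therefore lands on an unclassified point with conditional probability at least $\pi_*$. There are at most $nT$ such landings, so $\pi_*\mathrm E\tau\le nT$.

**Theorem 3(b).** The exact apparatus excludes blocking pairs, so Theorem 1(b) gives completion.

The proof of Lemma 2 compares two actions of the cheap apparatus, and it remains valid until a random trial or an exact trial lands in the core. On the event (3), completion therefore requires at least $c_0n/2$ exact trials or at least $c_0n/2$ random trials.

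In the first case, the cost is at least $c_0nc_2/2$. The second case is impossible if $p=0$. If $p>0$, Chernoff's inequality shows that the first $\lfloor c_0n/(4p)\rfloor$ trials include $c_0n/2$ random ones with probability at most $e^{-c_0n/12}$. Outside that event, the second case costs at least $c_0nc_1/(4p)$. ∎

**Theorem 4.** Fix a candidate point. The number of random trials up to time $t$ that land in its neighborhood is a sum of independent Bernoulli variables. Its mean is some $m\ge2T^*+8\ln(n/\delta)$.

This number is below $T^*\le m/2$ with probability at most $e^{-m/8}\le\delta/n$. A union bound over the $n$ points proves the claim. ∎
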